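# Adaptively Stratified Active Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax label complexity of agnostic active regression with the squared loss. For a class $H$ with best-in-class risk $R^*$ and disagreement coefficient $\theta$, existing techniques reach excess risk $\epsilon$ with about $\ln|H|\cdot\min\{1/\epsilon,\ \theta(1+R^*/\epsilon)\}$ labels. We give a one-pass algorithm that uses its own label requests to find the regions that must be sampled densely. It needs about $\ln|H|\,(R^*/\epsilon+\sqrt{\theta/\epsilon})$ labels, so $\theta$ disappears from the leading term. We prove lower bounds at every noise level, and show that no design fixed before seeing the labels achieves this rate.

## 1 Introduction

Real-valued labels often come from an assay, a simulation or a physical measurement, while the inputs cost little to collect. In *active regression*, the learner chooses which inputs to have labeled. In the *agnostic* version, the labels are only assumed to be bounded, and the goal is to come within $\epsilon$ of the smallest risk $R^*$ in a class $H$.

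For many years, general guarantees for agnostic active learning multiplied their leading term by a disagreement coefficient (Hanneke, 2007). For instance, the IWAL algorithm of Beygelzimer et al. (2009), which handles general losses, has a bound of order $\theta R^*T$ on the labels requested in $T$ rounds. Hanneke (2025) removed this factor for binary classification. His leading term is of order $(R^*/\epsilon)^2$, which would be of no use for the squared loss as $\epsilon\to0$. There, passive learning already needs only $\Theta(\ln|H|/\epsilon)$ labels (Tsybakov, 2003; Audibert, 2007).

For the squared loss, linear classes are well understood. In dimension $D$, the optimal number of labels is of order $D(1+R^*/\epsilon)$, and the query points can be chosen in advance (Chen and Price, 2019). Results also exist for particular nonlinear models (Gajjar et al., 2024; Diakonikolas et al., 2026). For general classes, the standard tool is sensitivity sampling (Langberg and Schulman, 2010; Chen and Price, 2019; Eigel et al., 2022; Adcock et al., 2024). It pays a multiplicative factor $\theta$, the squared-loss counterpart of the disagreement coefficient. Up to logarithms, the best general bound we know how to obtain from these methods is
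$$\ln|H|\cdot\min\{1/\epsilon,\ \theta(1+R^*/\epsilon)\}.\tag{1}$$
This offers nothing over passive learning once $\theta R^*\ge1$.

To our knowledge, three questions have remained open. Must $\theta$ multiply the leading term in regression? If not, what is its true cost? Does it help to let the labels steer the design?

The split phase of our algorithm follows the adaptive region-based approach of Cortes et al. (2020). Their algorithm freezes the hypothesis set and spends labels on deciding which regions of the input space deserve separate treatment. It enlarges the hypothesis set only when a concentration bound certifies a gain over the best in class. We keep the first principle, but give each region its own *sampling rate* in place of its own predictor. Our midpoint step resembles the second.

Regional sampling rates were used with a given partition by Cortes et al. (2019), and by Sabato and Munos (2014) for linear regression. The latter raise the question of choosing the partition from the data. Our algorithm competes with the best partition in any finite family, for any class, although for linear classes their constant can be smaller than ours.

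Our main result (Theorem 4) is an algorithm that reads as many unlabeled points as an optimal passive learner, up to a constant. Without knowing $R^*$ or $\theta$, it requests about
$$\ln|H|\,\big(R^*/\epsilon+\sqrt{\theta/\epsilon}\big)$$
labels. For $\theta=\epsilon^{-1/3}$ and $R^*=\epsilon^{1/3}$, this improves (1) from order $\epsilon^{-1}$ to order $\epsilon^{-2/3}$. The smaller of the two bounds is minimax optimal up to logarithms at every noise level (Theorem 6), whereas fixed designs cannot improve on the leading term of (1) by more than a logarithm (Proposition 7). For convex classes, we also bound the second term by the cost of the best possible learner on noise-free data (Theorem 9).

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states the guarantees and Section 5 gives examples. The proofs are in the appendices.

## 2 Learning scenario

Let $\mathcal D$ be a distribution over $\mathcal X\times[0,1]$ with marginal $\mathcal D_{\mathcal X}$. Let $H$ be a class of functions from $\mathcal X$ to $[0,1]$, finite until Section 4.3. We write
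$$R(h)=\mathbb E(h(x)-y)^2,\qquad \|f\|^2=\mathbb E f(x)^2 .$$
We fix a minimizer $h^*$ of $R$ over $H$ and set $R^*=R(h^*)$. For any $g$ and $h$,
$$R(h)-R(g)=\|h-g\|^2-2\,\mathbb E[(h-g)(y-g)],\tag{2}$$
$$R\big(\tfrac{h+g}2\big)=\tfrac12R(h)+\tfrac12R(g)-\tfrac14\|h-g\|^2.\tag{3}$$

The learner sees i.i.d. inputs one at a time and decides on the spot whether to request each label. It finally returns a function $\hat h$, not necessarily in $H$, whose *excess risk* is $R(\hat h)-R^*$. As is common when unlabeled data are plentiful, the learner may compute expectations under $\mathcal D_{\mathcal X}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

The learner is also given a nonempty finite family $\Pi$ of candidate partitions of $\mathcal X$, each with at most $K$ regions. Call $c:\mathcal X\to(0,\infty)$ a *rate function* if it is constant on the regions of some partition in $\Pi$. Call it *admissible* if
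$$\mathbb E[c\,(h-h^*)^2]\le\|h-h^*\|^2\quad\text{for all }h\in H .$$
The *stratified risk* is
$$R_\Pi=\inf_{c\text{ admissible}}\mathbb E\big[(y-h^*(x))^2/c(x)\big].$$
Since $c\equiv1$ is admissible, $R_\Pi\le R^*$. For the worst-case bounds it suffices to take the *trivial* family, which contains only the one-region partition.

## 3 Algorithm

Our algorithm, ASAR (Adaptively Stratified Active Regression), takes an accuracy $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. Set
$$J=\lfloor\log_2(1/\epsilon)\rfloor,\qquad \sigma=\ln(10|H|/\delta),\qquad \Gamma=\ln|\Pi|+K\ln(J+1).$$
ASAR runs in epochs $j=0,\dots,J$, at scale $\eta=2^{-j}$. It maintains a set $V\subseteq H$ and a center $g\in V$. We call an epoch *valid* if, at its start,
$$h^*\in V\quad\text{and}\quad\|h-g\|^2\le\eta\ \text{ for all }h\in V.$$

Write $r=y-g(x)$ for the residual. By (2), the task of an epoch is to estimate $\mathbb E[(h-g)r]$ for all $h\in V$.

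The epoch first chooses an *envelope* $\Delta:\mathcal X\to[0,1]$ satisfying
$$\mathbb E\,(|h-g|-\Delta)_+\le\eta/128\quad\text{for all }h\in V,\tag{4}$$
with $\mathbb E\Delta$ within $\eta$ of the infimum over such functions. This takes no labels. The function $\max_{h\in V}|h-g|$ always satisfies (4). Allowing a small violation is an idea of Zhang and Chaudhuri (2014), and matters only for Theorem 9. Let $u_h$ denote $h-g$ clipped to $[-\Delta,\Delta]$. Throughout, $0/0=0$.

> **Algorithm 1.** ASAR$(H,\Pi,\epsilon,\delta)$
>
> Set $V\leftarrow H$ and choose any $g\in H$. For $j=0,\dots,J$:
>
> 1. Set $\eta=2^{-j}$, $\ s=\sigma+J-j$, $\ n=\lceil2^{22}s/\eta\rceil$ and $M=\sqrt{1+\Gamma/s}$. Choose $\Delta$.
> 2. Run the split phase for $n$ rounds to get a rate function $c$.
> 3. Run the sampling phase for $n$ rounds to get estimates $(\hat\mu_h)_{h\in V}$.
> 4. Set $L(h)=\|h-g\|^2-2\hat\mu_h$, and let $g'$ minimize $L$ over $V$.
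> 5. Set $V\leftarrow\{h\in V:L(h)\le L(g')+\eta/16\}$.
> 6. If some $h\in V$ has $\|h-g'\|^2>\eta/2$, return $(h+g')/2$. Otherwise set $g\leftarrow g'$.
>
> After the last epoch, return $g$.

### 3.1 Split phase

In this phase $V$ is frozen. The label of $x_t$ is requested with the IWAL-type probability $p_0(x_t)=\min\{1,M\Delta(x_t)\}$, and $Q_t\in\{0,1\}$ indicates a request.

Let $\mathcal C$ be the set of rate functions with values in $\{1,2,4,\dots,2^j\}$, so that $|\mathcal C|\le e^\Gamma$. For $c\in\mathcal C$, define
$$\phi_c=\min\{1/c,\ \Delta/M\}\,1_{M\Delta<1},\qquad v(c)=\mathbb E[\phi_c\,r^2],\qquad \mathrm{cost}(c)=\max_{h\in V}\mathbb E[c\,u_h^2].$$
In the next phase, $v(c)$ will control the variance and $\mathrm{cost}(c)$ the number of extra labels. The cost is known. The variance is estimated by
$$\hat v(c)=\frac1n\sum_{t=1}^n\frac{Q_t}{p_0(x_t)}\,\phi_c(x_t)\,r_t^2 .$$
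The phase returns a function of least cost among those certified by $\hat v(c)\le13\eta$. If there is none, it returns any $c\in\mathcal C$.

**Lemma 1.** *In a valid epoch, with probability at least $1-2e^{-s}$, the returned function satisfies $v(c)\le28\eta$ and $\mathrm{cost}(c)\le20R_\Pi+21\eta$.*

### 3.2 Sampling phase

Inside a region, the noise may still be concentrated where a few unknown hypotheses differ from $g$. Sensitivity sampling guards against all such possibilities at once, which costs the factor $\theta$. We let the labels reveal which hypotheses are affected.

Start with $S_0(h)=0$ for $h\in V$. At round $t$, define a distribution on $V$ and two functions of $x$:
$$\pi_t(h)\propto e^{S_{t-1}(h)},\qquad w_t=\sum_{h\in V}\pi_t(h)\,u_h^2,\qquad p_t=\min\{1,\ M\Delta+c\,w_t\}.$$
Request the label of $x_t$ with probability $p_t(x_t)$, and set
$$Z_t(h)=\frac{Q_t}{p_t(x_t)}\,u_h(x_t)\,r_t,\qquad S_t(h)=S_{t-1}(h)+Z_t(h)^2 .$$
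After $n$ rounds, return $\hat\mu_h=\frac1n\sum_tZ_t(h)$.

This rule can be read as a randomized split. The value $w_t(x)$ is the probability that $x$ lies in the region $\{u_h^2>\tau\}$, for $h\sim\pi_t$ and $\tau$ uniform on $[0,1]$. A region gains weight when large residuals are observed in it.

Averaged over $\pi_t$, the second moment of $Z_t$ is $\mathbb E[w_tr^2/p_t]$, and the term $c\,w_t$ in $p_t$ cancels the numerator $w_t$. Exponential weights (Freund and Schapire, 1997) turn this bound on the average into a bound for every hypothesis. Related ways of controlling variance in classification appear in Huang et al. (2015) and Hanneke (2025).

**Lemma 2.** *In a valid epoch with $v(c)\le28\eta$, with probability at least $1-3|H|e^{-s}$,*
$$\big|\hat\mu_h-\mathbb E[(h-g)r]\big|\le\eta/64\quad\text{for all }h\in V.\tag{5}$$

### 3.3 Shrinking or expanding

When $H$ is not convex, nearly optimal hypotheses may stay far apart. ASAR then leaves $H$, with a certified gain. The use of midpoints comes from aggregation (Audibert, 2007). Puchkin and Zhivotovskiy (2021) use a similar early stop in active classification with abstention.

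**Lemma 3.** *Suppose that an epoch is valid and (5) holds. If Step 6 returns a midpoint, its risk is at most $R^*-\eta/32$. Otherwise, $R(g')\le R^*+\eta/16$ and the next epoch, if any, is valid.*

## 4 Theoretical analysis

The *disagreement coefficient* for the squared loss is
$$\theta(\epsilon)=\max\Big\{1,\ \sup_{\rho^2\ge\epsilon}\ \frac1{\rho^2}\,\mathbb E\Big[\max_{h\in H:\ \|h-h^*\|\le\rho}(h(x)-h^*(x))^2\Big]\Big\}.$$
For binary-valued classes, this is the coefficient of Hanneke (2007). For real-valued classes, it is a localized total sensitivity. It never exceeds $1/\epsilon$.

### 4.1 Risk and label complexity

**Theorem 4.** *ASAR reads $O(\sigma/\epsilon)$ inputs. With probability at least $1-\delta$, it returns $\hat h$ with $R(\hat h)\le R^*+\epsilon/8$, and the number of labels it requests is*
$$O\left(\frac{\sigma R_\Pi}{\epsilon}+\sqrt{\frac{\theta(\epsilon)\,\sigma(\sigma+\Gamma)}{\epsilon}}\right).$$

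Thus, on a stream of length $T$, ASAR attains the optimal passive excess risk $O(\sigma/T)$ with
$$O\big(R^*T+\sqrt{\theta T(\sigma+\Gamma)}\big)$$
labels. Both $\theta$ and the search for a partition affect only the second term. For the trivial family, $\Gamma=\ln(J+1)$ is doubly logarithmic in $1/\epsilon$.

### 4.2 The minimax label complexity

When the noise is known to be very small, sensitivity sampling is preferable. For completeness, we prove its guarantee for arbitrary classes.

**Proposition 5.** *Given a bound $\nu\ge R^*$, excess risk $\epsilon$ can be reached with probability $1-\delta$ using $O\big(\theta(\epsilon)\,\sigma\,(\nu/\epsilon+\ln^2(2/\epsilon))\big)$ labels.*

Let $\Lambda(d,\theta,\nu,\epsilon)$ be the least $m$ with the following property. For every $\mathcal X$, $\mathcal D_{\mathcal X}$ and $H$ with $\ln|H|\le d$, some learner requests at most $m$ labels and has excess risk at most $\epsilon$ with probability at least $3/4$, whenever $R^*\le\nu$ and $\theta(\epsilon)\le\theta$.

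**Theorem 6.** *Let $64\le\theta\le1/(4\epsilon)$, $d\ge\ln\theta$ and $0\le\nu\le1/4$. Set $\Psi=\min\{\sqrt{\theta/\epsilon},\ \theta(1+\nu/\epsilon)\}$. Then*
$$\frac{d\nu}{\epsilon}+\frac{d\,\Psi}{\ln\theta}\ \lesssim\ \Lambda(d,\theta,\nu,\epsilon)\ \lesssim\ \frac{d\nu}{\epsilon}+d\,\Psi\ln^2\frac1\epsilon .$$
*The lower bound holds even if $\mathbb E[y\mid x]$ belongs to $H$ and the learner may query any input repeatedly.*

Up to logarithms, there are three regimes.

| Noise level | $\Lambda$ |
|---|---|
| $\nu\le\sqrt{\epsilon/\theta}$ | $d\,\theta(1+\nu/\epsilon)$ |
| $\sqrt{\epsilon/\theta}\le\nu\le\sqrt{\theta\epsilon}$ | $d\sqrt{\theta/\epsilon}$ |
| $\nu\ge\sqrt{\theta\epsilon}$ | $d\,\nu/\epsilon$ |

In the middle regime, the cost is that of finding rare large labels, and it does not depend on $\nu$. For fixed $d$, $\theta$ and $\nu>0$, and all small enough $\epsilon$, the label complexity is $d\nu/\epsilon$ up to absolute constants.

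A *fixed design* chooses all its query points, possibly at random, before seeing any label. Such designs are minimax optimal for linear classes, but not in general.

**Proposition 7.** *Under the conditions of Theorem 6, if $\nu\ge64\epsilon$, then fixed designs need $\Omega\big(\frac{d}{\ln\theta}\cdot\frac{\min\{1,\theta\nu\}}{\epsilon}\big)$ labels in the worst case.*

### 4.3 Infinite and convex classes

Now let $H$ be arbitrary. Suppose it has a finite subset $H_0$ that is $\epsilon/4$-dense in $L_1(\mathcal D_{\mathcal X})$. We run ASAR on $H_0$ with the trivial family. Let
$$\bar\sigma=\ln(10|H_0|/\delta)+\ln(J+1),$$
and let $\bar\theta$ be the largest value of $\theta(\epsilon)$ for $H_0$ as the center $h^*$ ranges over $H_0$.

**Corollary 8.** *With probability at least $1-\delta$, the excess risk relative to $H$ is at most $\epsilon$, and the number of labels is $O\big(\bar\sigma(R^*/\epsilon+\sqrt{\bar\theta/\epsilon})\big)$. If $H$ is totally bounded in the supremum norm, this is $O\big((R^*+o(1))\,\bar\sigma/\epsilon\big)$ as $\epsilon\to0$.*

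For convex classes, $\bar\theta$ can be replaced by the performance of any competing learner on the given class and marginal.

**Theorem 9.** *Let $H$ be convex, with values in $[1/4,3/4]$. Suppose some learner has excess risk at most $2^{-19}\epsilon$ with probability at least $3/4$ under every distribution with marginal $\mathcal D_{\mathcal X}$. Suppose also that it requests at most $m$ labels in expectation whenever $y=h(x)$ for some $h\in H$. Then the label bound of Corollary 8 can be replaced by*
$$O\big(\bar\sigma\,(R^*/\epsilon+m+1/\sqrt\epsilon)\big).$$

## 5 Examples

A $[0,1]$-valued class of pseudo-dimension $P\ge1$ has a subset $H_0$ as above with $\ln|H_0|=O(P\ln(2/\epsilon))$ (Haussler, 1995).

**Sparse linear regression.** Let $H$ consist of the $[0,1]$-valued $k$-sparse combinations of $D$ features. Cauchy–Schwarz in an orthonormal basis of their span gives $\bar\theta\le D$. ASAR therefore needs $\tilde O(kR^*/\epsilon+k\sqrt{D/\epsilon})$ labels for every marginal. The passive bound is $\tilde O(k/\epsilon)$, and active regression over the whole span gives $O(D+DR^*/\epsilon)$.

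**Neural networks.** Networks with a fixed architecture, continuous activations, bounded weights and bounded inputs are totally bounded in the supremum norm. If their outputs are clipped to $[0,1]$, Corollary 8 asymptotically multiplies the passive bound $\bar\sigma/\epsilon$ by $O(R^*)$. This holds even when $\bar\theta\to\infty$, in which case (1) eventually gives no saving for any $R^*>0$.

**Localized noise.** Let $H$ consist of at least two constants. Then $c$ is admissible exactly when $\mathbb Ec\le1$. By Cauchy–Schwarz, $R_\Pi$ is the best Neyman allocation value
$$\min_{(\mathcal X_k)\in\Pi}\Big(\sum_k\mathbb P(\mathcal X_k)\sqrt{\mathbb E[(y-h^*)^2\mid\mathcal X_k]}\Big)^2 .$$
If $y=h^*$ outside a candidate region of mass $p$, then $R_\Pi\le pR^*$. The split phase obtains this saving without being told the region.

## 6 Conclusion

In agnostic regression with the squared loss, the disagreement coefficient can be removed from the leading term by learning where to sample. Its remaining cost is a term of order $\sqrt{\theta/\epsilon}$, except at very low noise, where sensitivity sampling is already optimal up to logarithms.

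Our bounds on the second term differ by logarithmic factors, and we have not optimized constants. ASAR also enumerates hypotheses and rate functions. An implementation through a regression oracle remains open.

## A Concentration inequalities

We use three standard martingale bounds.

**Lemma 10.** *Let $Z_1,\dots,Z_n$ be adapted to a filtration, with $\mu_t=\mathbb E[Z_t\mid\mathcal F_{t-1}]$. Each of the following holds with probability at least $1-e^{-s}$.*

- *(a) If $Z_t\in[0,b]$, then $\sum Z_t\le2\sum\mu_t+bs$.*
- *(b) If $Z_t\in[0,b]$, then $\sum\mu_t\le2\sum Z_t+2bs$.*
- *(c) If $|Z_t|\le1$ and $\lambda\in[-\frac12,\frac12]$ is fixed, then $\lambda\sum(Z_t-\mu_t)\le\lambda^2\sum Z_t^2+s$.*

*Proof.* Rescale so that $b=1$. On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Hence the exponentials of the partial sums of
$$Z_t-2\mu_t,\qquad \mu_t/2-Z_t,\qquad \lambda(Z_t-\mu_t)-\lambda^2Z_t^2$$
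are supermartingales. Apply Markov's inequality. ∎

## B Proofs of the upper bounds

In Lemmas 1 and 2 we condition on everything that precedes the phase in question.

**Proof of Lemma 1.** The summands of $\hat v(c)$ have mean $v(c)$. They lie in $[0,1/M^2]$, because $\phi_c\le\Delta/M$ and $p_0=M\Delta$ wherever $\phi_c>0$.

Apply Lemma 10(a) and (b) with $s+\Gamma$ in place of $s$, and take a union bound over $\mathcal C$. Note that $(s+\Gamma)/M^2=s\le n\eta$. With probability at least $1-2e^{-s}$, all $c\in\mathcal C$ satisfy
$$\hat v(c)\le2v(c)+\eta,\qquad v(c)\le2\hat v(c)+2\eta.\tag{6}$$
On this event, every certified function has $v(c)\le28\eta$. It remains to exhibit a certified function of small cost.

Let $R^\circ=R_\Pi+\eta$, and choose an admissible $c^*$ with $\mathbb E[(y-h^*)^2/c^*]\le R^\circ$. Let $c^\circ(x)$ be the least element of $\{1,2,\dots,2^j\}$ that is a power of two and at least $R^\circ c^*(x)/\eta$. If there is none, let $c^\circ(x)=2^j=1/\eta$. Then $c^\circ\in\mathcal C$, and
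$$1\le c^\circ\le1+\frac{2R^\circ c^*}{\eta},\qquad \frac1{c^\circ}\le\frac{\eta}{R^\circ c^*}+\eta .$$
Since $r^2\le2(y-h^*)^2+2(g-h^*)^2$,
$$v(c^\circ)\le\mathbb E[r^2/c^\circ]\le2(\eta+\eta)+2\|g-h^*\|^2\le6\eta .$$
By (6), $\hat v(c^\circ)\le13\eta$, so $c^\circ$ is certified.

For $h\in V$, validity gives $\|h-h^*\|^2\le4\eta$. Admissibility then gives
$$\mathbb E[c^*u_h^2]\le2\mathbb E[c^*(h-h^*)^2]+2\mathbb E[c^*(g-h^*)^2]\le10\eta .$$
Therefore $\mathrm{cost}(c^\circ)\le\eta+20R^\circ=20R_\Pi+21\eta$. ∎

**Proof of Lemma 2.** Since $p_t\ge\Delta\ge|u_h|$ and $|r|\le1$, we have $|Z_t(h)|\le1$. The conditional mean of $Z_t(h)$ given the earlier rounds is $\mu_h=\mathbb E[u_hr]$.

Where $p_t=1$, we have $w_t/p_t=w_t$. Where $p_t<1$, we have $M\Delta<1$ and $p_t=M\Delta+c\,w_t$. Since $w_t\le\Delta^2$, this gives $w_t/p_t\le\phi_c$. Validity gives $\mathbb E_x w_t(x)\le\eta$. Thus
$$\mathbb E\Big[\sum_h\pi_t(h)Z_t(h)^2\ \Big|\ \mathcal F_{t-1}\Big]=\mathbb E_{(x,y)}\Big[\frac{w_t\,r^2}{p_t}\Big]\le\eta+v(c)\le29\eta .$$

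Let $W_t=\sum_{h\in V}e^{S_t(h)}$. Since $e^z\le1+1.72z$ on $[0,1]$,
$$W_t\le W_{t-1}\Big(1+1.72\sum_h\pi_t(h)Z_t(h)^2\Big).$$
It follows that $\mathbb EW_n\le|H|e^{50\eta n}$. By Markov's inequality, with probability at least $1-|H|e^{-s}$,
$$\max_{h\in V}S_n(h)\le\ln W_n\le50\eta n+s\le51\eta n .$$

Now apply Lemma 10(c) with $\lambda=\pm2^{-14}$ to each $h\in V$. Outside a further event of probability at most $2|H|e^{-s}$,
$$|\hat\mu_h-\mu_h|\le2^{-14}\cdot51\eta+2^{14}\,\frac sn\le\frac\eta{256}+\frac\eta{256}.$$
Finally, (4) gives $|\mu_h-\mathbb E[(h-g)r]|\le\eta/128$. Together these prove (5). ∎

**Proof of Lemma 3.** By (2) and (5), $L(h)$ is within $\eta/32$ of $R(h)-R(g)$ for every $h\in V$. Since $R^*\le R(g')$, we get $L(h^*)\le L(g')+\eta/16$, so $h^*$ survives Step 5. Since $L(g')\le L(h^*)$, we get $R(g')\le R^*+\eta/16$, and $R(h)\le R^*+\eta/8$ for every survivor $h$.

If a survivor has $\|h-g'\|^2>\eta/2$, then (3) bounds the risk of the midpoint by
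$$R^*+\frac{3\eta}{32}-\frac\eta8=R^*-\frac\eta{32}.$$
Otherwise, the new set $V$ and the center $g'$ are valid at scale $\eta/2$. ∎

**Proof of Theorem 4.** Epoch $0$ is valid. In a valid epoch, given the earlier rounds, the probability of a request is at most $M\mathbb E\Delta$ in the split phase. It is at most $M\mathbb E\Delta+\mathrm{cost}(c)$ in the sampling phase.

Apply Lemmas 1 and 2, and apply Lemma 10(a) to the $Q_t$. With probability at least $1-6|H|e^{-s}$, (5) holds and the number of labels in the epoch is at most
$$2n\big(2M\mathbb E\Delta+20R_\Pi+21\eta\big)+s\ \lesssim\ \frac{sR_\Pi}\eta+\sqrt{s(s+\Gamma)}\ \frac{\mathbb E\Delta}{\eta}+s.\tag{7}$$
The failure probabilities sum to at most $6|H|e^{-\sigma}\sum_{i\ge0}e^{-i}\le\delta$. If no failure occurs, Lemma 3 shows that every executed epoch is valid. It also shows that the output has excess risk at most $2^{-J}/16\le\epsilon/8$.

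Let $\bar\Delta=\max_{h\in V}|h-g|$. In a valid epoch, all of $V$ lies within distance $2\sqrt\eta$ of $h^*$, and $\bar\Delta\le2\max_{h\in V}|h-h^*|$. Since $\eta\ge\epsilon$,
$$\mathbb E\bar\Delta^2\le16\,\theta(\epsilon)\,\eta.\tag{8}$$
As $\bar\Delta$ satisfies (4), we get $\mathbb E\Delta\le\mathbb E\bar\Delta+\eta\le5\sqrt{\theta(\epsilon)\eta}$. The right side of (7) is therefore
$$O\Big(\frac{sR_\Pi}\eta+\sqrt{\frac{\theta(\epsilon)\,s(s+\Gamma)}{\eta}}\Big).$$
With $i=J-j$, we have $\eta\ge2^i\epsilon$, $\ s\le(1+i)\sigma$ and $s+\Gamma\le(1+i)(\sigma+\Gamma)$. Since $\sum_i(1+i)2^{-i/2}$ converges, summing over epochs gives the label bound. The same summation bounds the number of inputs, at most $\sum_j2n$, by $O(\sigma/\epsilon)$. ∎

**Proof of Proposition 5.** Replace Steps 2 and 3 as follows. Let $\kappa=\mathbb E\bar\Delta^2$. If $\kappa=0$, set every $\hat\mu_h=0$. Otherwise, request labels with probability $\bar\Delta(x)^2$, so that labeled inputs have density $\bar\Delta^2/\kappa$ with respect to $\mathcal D_{\mathcal X}$.

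On a labeled point, the variable $\kappa(h-g)r/\bar\Delta^2$ has mean $\mathbb E[(h-g)r]$. In a valid epoch, its second moment is at most $\kappa\,\mathbb Er^2\le2\kappa(\nu+\eta)$.

Let $\hat\mu_h$ be the median of $\lceil8s\rceil$ independent averages, each over $\lceil2^{15}\kappa(\nu+\eta)/\eta^2\rceil$ labeled points. By Chebyshev's inequality, each average errs by more than $\eta/64$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-s}$.

Thus (5) holds with probability at least $1-|H|e^{-s}$, and Lemma 3 applies as before. By (8), the epoch uses $O(s\,\theta(\epsilon)(1+\nu/\eta))$ labels. Finally, $\sum_js/\eta\lesssim\sigma/\epsilon$ and $\sum_js\le\sigma(J+1)^2$. ∎

**Proof of Corollary 8.** Since $|R(h)-R(h')|\le2\mathbb E|h-h'|$, the best risk in $H_0$ is at most $R^*+\epsilon/2$. The first claim follows from Theorem 4.

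For the second, fix $\beta>0$ and divide $H$ into $N_\beta$ sets of supremum-norm diameter at most $\beta$. Consider a ball of radius $\rho$ in $H_0$ with center $h_0$. From each set that meets the ball, pick a representative $h_i$ in the ball. Every $h$ in the ball satisfies
$$(h-h_0)^2\le2\sum_i(h_i-h_0)^2+2\beta^2 .$$
Hence $\bar\theta\le2N_\beta+2\beta^2/\epsilon$. Letting $\epsilon\to0$ and then $\beta\to0$ gives $\epsilon\bar\theta\to0$. ∎

**Proof of Theorem 9.** We build an envelope from the competing learner. Fix $g\in H$, run that learner on $y=g(x)$, and call its output $\hat f$.

The expected counting measure of its requests has a density $\lambda$ with respect to $\mathcal D_{\mathcal X}$, with $\mathbb E\lambda\le m$. The event $G=\{\|\hat f-g\|^2\le2^{-19}\epsilon\}$ has probability at least $3/4$. Let $\xi(x)$ be the expectation of $|\hat f(x)-g(x)|\,1_G$ over the run, and set
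$$p=\epsilon\lambda+2^{13}\xi,\qquad\text{so that}\qquad\mathbb Ep\le\epsilon m+12\sqrt\epsilon .$$
We claim that
$$\mathbb E(|h-g|-p)_+\le\epsilon/128\quad\text{for all }h\in H\text{ with }\|h-g\|^2\le\epsilon.\tag{9}$$

Suppose (9) fails for $u=h-g$. Let $A=\{|u|>p\}$, and choose $\beta\in(0,1)$ with $\beta\,\mathbb E[|u|1_A]=\epsilon/128$. Define a new distribution by adding $\mathrm{sign}(u(x))/4$ to the label of each point in $A$, independently with probability $\beta$. The labels stay in $[0,1]$. Let $R'$ be the new risk. We make three observations.

First, couple the runs under the two distributions. They differ only if a point requested in the original run is modified. This has probability at most $\beta\,\mathbb E[\lambda1_A]\le1/128$.

Second, $\mathbb E[u\,(y-g)]=\epsilon/512$ under the new distribution. By convexity $g+u/512\in H$, and (2) gives
$$R'(g+u/512)\le R'(g)-2^{-18}\epsilon .$$

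Third, (2) gives
$$R'(g)-R'(\hat f)\le\tfrac\beta2\,\mathbb E_x\big[|\hat f-g|\,1_A\big].$$
The right side, multiplied by $1_G$, has expectation $\frac\beta2\mathbb E[\xi1_A]\le2^{-21}\epsilon$. By Markov's inequality, this product is at least $2^{-19}\epsilon$ with probability at most $1/4$.

Under the new distribution, the excess risk therefore exceeds $2^{-19}\epsilon$ with probability at least $\frac34-\frac14-\frac1{128}>\frac14$. This contradiction proves (9).

Now let $\eta\ge\epsilon$ and $t=\sqrt{\epsilon/\eta}$. If $\|h-g\|^2\le\eta$, apply (9) to $g+t(h-g)$ and divide by $t$. Since $\epsilon/t\le\eta$, the function $\min\{1,p/t\}$ satisfies (4). In every valid epoch, then,
$$\frac{\mathbb E\Delta}{\eta}\le\frac{\epsilon m+12\sqrt\epsilon}{\sqrt{\epsilon\eta}}+1 .$$
Insert this in (7) and sum over epochs as in Theorem 4, using $(J+1)^2\lesssim1/\sqrt\epsilon$. ∎

## C Proofs of the lower bounds

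Let $\mathcal X=[k]\times[N]$ with the uniform marginal, and call $\{i\}\times[N]$ *block $i$*. The learner may make up to $m$ queries to arbitrary points, with independent answers. Such a learner can simulate any learner from Section 2. In both constructions $\mathbb E[y\mid x]=h^*(x)$, so the excess risk is $\|\hat h-h^*\|^2$.

The first construction hides rare large labels in a star-like class (compare Hanneke and Yang, 2015).

**Lemma 11.** *Under the conditions of Theorem 6, $\Lambda\gtrsim d\,\Psi/\ln\theta$.*

*Proof.* Set
$$k=\Big\lfloor\frac d{\ln\theta}\Big\rfloor,\qquad N=\Big\lfloor\frac\theta4\Big\rfloor\ge16,\qquad a=\sqrt{4N\epsilon},\qquad \frac1q=\min\Big\{\frac1a,\ 1+\frac{\nu}{4\epsilon}\Big\}.$$
Then $a\le q\le1$. For $z\in[N]^k$, let $h_z(i,l)=a\,1_{l=z_i}$. This class has $\ln|H|\le d$ and $\theta(\epsilon)\le a^2/\epsilon\le\theta$.

Draw $z$ uniformly. The label at $(i,z_i)$ is $a/q$ with probability $q$, and $0$ otherwise. All other labels are $0$. Thus $h^*=h_z$ and $R^*=4\epsilon(1/q-1)\le\nu$. We generate the labels from independent Bernoulli$(q)$ coins $B_{i,t}$: the $t$-th query to block $i$ has a nonzero answer exactly when it is at $(i,z_i)$ and $B_{i,t}=1$.

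Let $b=N/(16q)$, and suppose $m\le kb/16$. Call block $i$ *solved* if
$$\sum_l\big(\hat h(i,l)-h_z(i,l)\big)^2<a^2/2 .$$

Define the *$i$-th null run* by answering $0$ throughout block $i$ and keeping all other randomness. This run is independent of $z_i$ and of the coins of block $i$. Block $i$ can be solved in the real run only if one of three events occurs.

1. The real run queries block $i$ more than $b$ times. This happens for at most $k/16$ blocks.
2. One of the first $\lfloor b\rfloor$ queries of the null run to block $i$ would have received a nonzero answer. This has probability at most $bq/N=1/16$.
3. The output of the null run solves block $i$. Distinct values of $z_i$ give vectors at Euclidean distance $a\sqrt2$, so a given output solves the block for at most one value. This has probability at most $1/N\le1/16$.

Indeed, if neither of the first two events occurs, the two runs coincide.

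The expected number of solved blocks is thus at most $3k/16$. By Markov's inequality, with probability at least $5/8$, more than $k/2$ blocks are unsolved. The excess risk then exceeds $a^2/(4N)=\epsilon$. Hence $\Lambda>kN/(256q)\gtrsim k\Psi$. ∎

The second construction is an Assouad argument, with the noise placed at an unknown point of each block.

**Lemma 12.** *Let $\nu\ge64\epsilon$ and $64N\epsilon\le1/4$. There is a class of size $(2N)^k$, and a family of distributions with $R^*\le\nu$ and $\theta(\epsilon)\le64N$, with the following property. Suppose that $N=1$ or that the design is fixed. If*
$$m\le\frac{k\min\{1/4,N\nu\}}{768\,\epsilon},$$
*then for some distribution in the family, the excess risk exceeds $\epsilon$ with probability at least $1/3$.*

*Proof.* Let $a=\sqrt{16N\epsilon}$ and $b=\sqrt{\min\{1/4,N\nu\}}$, so that $a\le b/2$. For $z\in[N]^k$ and $\zeta\in\{\pm1\}^k$, let
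$$h_{z,\zeta}(i,l)=\tfrac12+a\,\zeta_i\,1_{l=z_i}.$$
The label at $(i,z_i)$ is $\frac12\pm b$, with mean $\frac12+a\zeta_i$. All other labels equal $\frac12$. Then $R^*\le b^2/N\le\nu$ and $\theta(\epsilon)\le4a^2/\epsilon=64N$.

Draw $(z,\zeta)$ uniformly, and let $T_i$ count the queries to $(i,z_i)$. In both cases of the lemma, $\sum_i\mathbb ET_i\le m/N$.

Flipping $\zeta_i$ changes only the label distribution at $(i,z_i)$. The Kullback–Leibler divergence between its two versions is at most their $\chi^2$ divergence, which is at most $6a^2/b^2$. By the chain rule, the divergence between the two transcripts, averaged over $(z,\zeta,i)$, is at most
$$\frac m{Nk}\cdot\frac{6a^2}{b^2}=\frac{96\,m\epsilon}{kb^2}\le\frac18 .$$
By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/4$.

Let $F$ be the fraction of blocks in which the sign of $\hat h(i,z_i)-\frac12$ differs from $\zeta_i$, with ties counted as positive. Then $\mathbb EF\ge\frac12(1-\frac14)=\frac38$. Since $F\le1$, this gives $\mathbb P(F>1/16)\ge1/3$. The excess risk is at least $Fa^2/N=16\epsilon F$. ∎

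**Proof of Theorem 6.** For the upper bound, take $\delta=1/4$, so that $\sigma\le2d$. Run the better of Theorem 4, with the trivial family, and Proposition 5. Stop the learner if it would exceed its label bound.

For the lower bound, Lemma 11 gives the second term. If $\nu\ge64\epsilon$, Lemma 12 with $N=1$ and $k=\lfloor d\rfloor$ gives $\Lambda\gtrsim d\nu/\epsilon$. If $\nu<64\epsilon$, then $d\nu/\epsilon\le64d\lesssim d\,\Psi/\ln\theta$, because $\Psi\ge\theta$. ∎

**Proof of Proposition 7.** Apply Lemma 12 with $N=\lfloor\theta/64\rfloor$ and $k=\lfloor d/\ln\theta\rfloor$. ∎
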